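# EXACT TAIL INDEX AND FINITE-RISK SAMPLE SIZES FOR THE EXPONENTIAL LEGENDRE DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

A continuous, strictly positive density on $[-1,1]$ is estimated from $n$ observations by maximum likelihood in the exponential family of the first $m\ge2$ Legendre polynomials. The estimate is known to exist almost surely exactly when $n\ge\Phi(m)=[m/2]+1$. We show that its mean integrated squared error is finite exactly when $n>\Phi(m)$, and its Kullback–Leibler risk exactly when $n\ge2\Phi(m)$. No smooth system satisfying the Haar condition lowers the latter threshold. The tail index of the Kullback–Leibler loss is found for all $n\ge\Phi(m)$, and the asymptotic form of the tail, with its constant, for $n>m$. On a cube the index is found for even degree and large $n$.

*Key words and phrases.* Density estimation, exponential families, Kullback–Leibler risk, tail index, Haar condition.

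## 1. Introduction

Let $X_1,\dots,X_n$ be independent with a continuous, strictly positive density $f$ on $[-1,1]$. Let $\phi_0,\phi_1,\dots$ be continuous and orthonormal, with $\phi_0$ constant. Crain [6] estimates $f$ by maximizing the likelihood over the densities

$$p_m(x\mid\tau)=\exp\Big[\sum_{i=1}^m\tau_i\phi_i(x)-\Psi_m(\tau)\Big],\qquad\tau\in\mathbb R^m .$$

Denote the maximizer by $\tau_n^*$ and the fitted density by $\hat p$. The loss is $I_n=I[f;\hat p]=\int f\log(f/\hat p)$, and we put $I_n=\infty$ if there is no maximizer. Throughout, $m\ge2$, $k=[m/2]$ and $\Phi(m)=k+1$. The $\phi_i$ are the normalized Legendre polynomials unless we say otherwise.

Theorem 3.4 of [6] gives almost sure existence of $\tau_n^*$ for $n>\Phi(m)$. More precisely, $\tau_n^*$ exists iff no nonzero nonnegative combination of $\phi_0,\dots,\phi_m$ vanishes on the sample (Barndorff-Nielsen [1], Bogdan and Bogdan [3]). Interior zeros of such a polynomial are multiple, so the exact condition is $n\ge\Phi(m)$. We assume this from now on.

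Our question is how far an existence theorem of this kind can be strengthened to a statement about risk. The answer is governed by

$$\kappa=\kappa(n)=\begin{cases}(n-1)/m,&m\text{ even},\\ \min\{(n-1)/(m-1),\ n/m\},&m\text{ odd}.\end{cases}\tag{1.1}$$

For $r>0$, we prove that $I_n$ and $\|\tau_n^*\|$ have finite $r$th moments iff $r<\kappa$ (Theorem 5.1). With Theorem 5.2 this gives the following thresholds.

| Property | Holds if and only if |
|---|---|
| $\hat p$ exists almost surely (known) | $n\ge\Phi(m)$ |
| $E\int(\hat p-f)^2<\infty$ | $n\ge\Phi(m)+1$ |
| $E\,I[f;\hat p]<\infty$ | $n\ge2\Phi(m)$ |

The doubling has a geometric cause. Existence fails for samples supported on $k$ interior points. The tail of the loss is instead governed by samples that form a single small cluster. This obstruction is present for every smooth Haar system (Theorem 4.1). For $n>m$ we evaluate $\lim t^\kappa P(I_n>t)$ (Theorem 6.1). In $d$ variables the index is $(n-d)/m$ for even $m$ and large $n$ (Theorem 7.1).

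Earlier work on this estimator concerns existence or large samples. Crain [7] relates existence to the Haar condition. Barron and Sheu [2] and Butucea et al. [5] give rates for the loss in probability, and Sheena [12] gives large-sample expansions of the risk. The case $m=2$ of our index has a classical counterpart in the normal family, where it follows from the chi-square and Wishart laws.

There are also analogues in regression. Seifert and Gasser [11] show that local polynomial fits can have infinite variance. Mourtada [10] bounds the lower tail of the least eigenvalue of a sample covariance matrix under a small-ball condition, with an exponent that is correct up to a constant factor. I know of no earlier determination of the index (1.1), or of the two risk thresholds, for general $m$.

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on $m,n,f$, the system, and fixed exponents. Lebesgue measure is $|\cdot|$.

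## 2. The fitted density

For any system, the likelihood equations state that

$$\int g\hat p=\frac1n\sum_lg(X_l),\qquad g\in\operatorname{span}(\phi_0,\dots,\phi_m).\tag{2.1}$$

**Lemma 2.1.** *For any system, $1+I[f;p_m(\cdot\mid\tau)]\asymp1+\|\tau\|$.*

**Proof.** Up to a constant, the divergence is $\Psi_m(\tau)-\sum\tau_i\int\phi_if$. This function is strictly convex and has bounded gradient. Since $f>0$, the moment vector of $f$ is interior to the moment space, so the minimum is attained [1]. The growth is therefore at least linear. ∎

**Definition 2.1.** An *extremal polynomial* of type $(w,j)$ is

$$G(x)=w(x)\prod_{i=1}^j(x-z_i)^2,\qquad z_i\in[-1,1].$$

The types are $(1,k)$ and $(1-x^2,k-1)$ for even $m$, and $(1+x,k)$ and $(1-x,k)$ for odd $m$. Put

$$D=\min_G\max_lG(X_l).$$

On $[-1,1]$ each $G$ equals $\prod_{i=1}^m|x-\zeta_i|$, where the $\zeta_i$ are its zeros. Every polynomial of degree at most $m$ that is nonnegative on $[-1,1]$ is a nonnegative combination of two extremal polynomials (Karlin and Shapley [8]).

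Let $\hat p$ attain its maximum $h$ at $x^*$, and set

$$q=\log(h/\hat p),\qquad T=\max q,\qquad L=1+\frac1n\sum_lq(X_l).$$

Then $q$ is a nonnegative polynomial with $q(x^*)=0$, and $T\asymp\|\tau_n^*\|$. Let $R$ be the sample range, and put $\sigma=\min_{l\ne l'}|X_l-X_{l'}|/R$.

**Lemma 2.2.**

(i) *$h\lesssim1+T$, and $h\lesssim1+T^{1/2}$ if $|x^*|<1$.*

(ii) *$TD\lesssim L\lesssim\log(2+T)$.*

(iii) *$h\min_l|X_l-x^*|\lesssim L$.*

(iv) *If $n>m$, then $L\lesssim\log(2/\sigma)$.*

**Proof.** (i) Markov's inequality for polynomials gives $|q'|,|q''|\lesssim T$. Hence $q\le1$, and so $\hat p\ge h/e$, on an interval of length $\gtrsim(1+T)^{-1}$. If $|x^*|<1$, then $q'(x^*)=0$ and the length is $\gtrsim(1+T)^{-1/2}$.

(ii) Write $q=\alpha_1G_1+\alpha_2G_2$ with $\alpha_i\ge0$. Then $T\le2^m(\alpha_1+\alpha_2)$ and $nL\ge(\alpha_1+\alpha_2)D$. By (2.1),

$$L=1+\log h+H,\qquad H=-\int\hat p\log\hat p.\tag{2.2}$$

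Since $H\le\log2$, the second inequality follows from (i).

(iii) We may assume that $x^*$ is not an observation. We may also assume $T\ge1$, since otherwise $h$ is bounded. Let $x_1$ be a point nearest to $x^*$ with $q(x_1)=1$, and put $\ell=|x_1-x^*|$. Between these two points $\hat p\ge h/e$, so $\ell\le e/h$. By Markov's inequality on that interval, $q\ge\frac12$ on a part of it of length $\gtrsim\ell$.

Let $\mu=2$ if $|x^*|<1$, and $\mu=1$ otherwise. Then $g=q/|x-x^*|^\mu$ is a nonnegative polynomial on $[-1,1]$, and (2.1) gives

$$h^\mu\lesssim h\ell^{1-\mu}\lesssim\int g\hat p\le L\big/\min_l|X_l-x^*|^\mu .$$

(iv) By (2.1) the variance of $\hat p$ is at most $R^2$. Thus $H\le C+\log R$, and $L\le C+\log(hR)$ by (2.2).

If $\min_l|X_l-x^*|>R$, then $hR\lesssim L$ by (iii). Otherwise $x^*$ and the sample span an interval of length between $R$ and $2R$. Since $0\le q(X_l)\le nL$, Lagrange interpolation at $m+1$ observations gives $q\lesssim L\sigma^{-m}$ on this interval. The argument of (i), applied there, gives $hR\lesssim L\sigma^{-m}$.

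In both cases $L\le C+\log L+m\log(1/\sigma)$, which proves (iv). ∎

## 3. Samples near the boundary of the moment space

By Lemma 2.2, a large loss requires $D$ to be small. We now bound the probability of that event.

**Lemma 3.1.** *Let $\zeta_1,\dots,\zeta_j$ be complex and $\eta>0$. Each real $x$ with $\prod|x-\zeta_i|\le\eta$ lies within $\eta^{1/j}$ of some $\zeta_i$, so these $x$ form a set of measure at most $2j\eta^{1/j}$. If two of the $\zeta_i$ are at least $A\eta^{1/j}$ apart, the measure is $\lesssim\eta^{1/j}A^{-1/(j-1)}$.*

**Proof.** The first statement is clear. For the second, every $x$ is at least $A\eta^{1/j}/2$ away from one of the two points. Delete that factor and apply the first statement. ∎

In the next two lemmas $Y_1,\dots,Y_j$ are independent with density $f$.

**Lemma 3.2.** *Let $j\ge1$, $\eta>0$, and $\Lambda=|\{x\in B:\prod|x-Y_i|\le\eta\}|$, where $B\subset[-1,1]$ is measurable. Then*

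$$E\Lambda\lesssim|B|\,\eta\log^{j-1}(2+1/\eta),\qquad E\Lambda^r\lesssim|B|\,\eta^{1+(r-1)/j}\quad(r>1).$$

**Proof.** Put $\delta=\eta^{1/j}$ and let $S$ be the range of the $Y_i$. Let $A\ge1$. If $S\le A\delta$ and $\prod|x-Y_i|\le\eta$, then all $|x-Y_i|\le(A+1)\delta$. The set $\{v\in[-A-1,A+1]^j:\prod|v_i|\le1\}$ has volume $\lesssim\log^{j-1}(2A)$. By Fubini's theorem,

$$E[\Lambda;\,S\le A\delta]\lesssim|B|\,\eta\log^{j-1}(2A).\tag{3.1}$$

Taking $A=1+2/\delta$ proves the first bound.

For the second, consider the events $S\le\delta$ and $2^{i-1}\delta<S\le2^i\delta$, $i\ge1$. Only the first occurs if $j=1$. On these events Lemma 3.1 gives $\Lambda\lesssim\delta$ and $\Lambda\lesssim\delta2^{-i/(j-1)}$ respectively. Bound $\Lambda^{r-1}$ in this way, apply (3.1) to the remaining factor, and sum over $i$. ∎

**Lemma 3.3.** *For a type $(w,j)$ put $G_Y=w\prod(x-Y_i)^2$ and $\Lambda_\varepsilon=|\{x\in[-1,1]:G_Y\le\varepsilon\}|$. For real $\nu\ge k+1$ and $0<\varepsilon\le\frac12$,*

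$$E\Lambda_\varepsilon^{\nu-j}\lesssim\varepsilon^{\kappa(\nu)}\log^C(1/\varepsilon).$$

*The logarithm can be omitted if $\nu>m$.*

**Proof.** Put $r=\nu-j\ge1$. If $w=1$, apply Lemma 3.2 with $\eta=\varepsilon^{1/2}$, noting that $r>1$ when $\nu>m$. If $j=0$, then $\Lambda_\varepsilon\le2\varepsilon$, which suffices.

In the remaining cases $j\ge1$ and $w(x)\ge1-|x|$. For $\rho=1,\frac12,\frac14,\dots$, let $\Lambda^{(\rho)}$ be the contribution to $\Lambda_\varepsilon$ of the set $\{\rho/2<1-|x|\le\rho\}$. This set has measure $\rho$, and we apply Lemma 3.2 to it with $\eta=(2\varepsilon/\rho)^{1/2}$. Put

$$\delta=\varepsilon^{1/(2j+1)},\qquad\gamma=(\nu-1)/(2j).$$

If $r=1$, then $\gamma=\frac12$, and summing over $\rho$ gives $E\Lambda_\varepsilon\lesssim\varepsilon^{1/2}\log^{j-1}(1/\varepsilon)$. If $r>1$, then

$$E(\Lambda^{(\rho)})^r\lesssim\rho(\varepsilon/\rho)^\gamma=\delta^\nu(\rho/\delta)^{1-\gamma}.\tag{3.2}$$

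We use (3.2) for $\rho\ge\delta$. For $\rho<\delta$, apply Lemma 3.2 with the exponent $s=\min(r,\frac32)$ and use $\Lambda^{(\rho)}\le\rho$. Since $(s+j-1)/(2j)\le\frac34$,

$$E(\Lambda^{(\rho)})^r\le\rho^{r-s}E(\Lambda^{(\rho)})^s\lesssim\delta^\nu(\rho/\delta)^{1/4}.$$

Minkowski's inequality now gives

$$E\Lambda_\varepsilon^r\lesssim\begin{cases}\varepsilon^{\nu/(2j+1)},&\gamma>1,\\ \varepsilon^\gamma\log^C(1/\varepsilon),&\gamma\le1.\end{cases}$$

For odd $m$ we have $2j+1=m$, and this is the assertion. For even $m$ we have $2j=m-2$, and both exponents exceed $\kappa(\nu)$. ∎

**Definition 3.1.** For even $m$, let $\Delta=R$. For odd $m$, let $\Delta$ be the length of the shortest interval containing the sample and one of the points $\pm1$.

**Theorem 3.1.** *For $0<\varepsilon\le\frac12$,*

$$P(D\le\varepsilon)\lesssim\varepsilon^\kappa\log^C(1/\varepsilon).\tag{3.3}$$

*If $n>m$, there is $\beta>0$ such that for all $\varepsilon,A>0$ and $0<s\le1$,*

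$$P(D\le\varepsilon,\ \Delta>A\varepsilon^{1/m})\lesssim\varepsilon^\kappa A^{-\beta},\qquad P(D\le\varepsilon,\ \sigma\le s)\lesssim\varepsilon^\kappa s^\beta.\tag{3.4}$$

**Proof.** Suppose $G=w\prod(x-z_i)^2$ is at most $\varepsilon$ on the sample. For $i=1,\dots,j$ in turn, let $Y_i$ be the observation nearest to $z_i$ among those not yet chosen. Every unchosen observation satisfies $|X_l-Y_i|\le2|X_l-z_i|$, and hence $G_Y(X_l)\le\varepsilon'=4^j\varepsilon$.

For a fixed type and a fixed choice of $j$ indices, the latter event has probability $\lesssim E\Lambda_{\varepsilon'}^{n-j}$. Lemma 3.3 and a union bound give (3.3), without the logarithm if $n>m$.

Now let $n>m$. In the first part of (3.4) we may take $A$ large, and hence $\varepsilon$ small, because $\Delta\le2$. Every observation is within $(\varepsilon')^{1/m}$ of a zero of $G_Y$, and for odd $m$ one of these zeros is $\pm1$. Thus $\Delta>A\varepsilon^{1/m}$ forces two zeros of $G_Y$ to be $\gtrsim A\varepsilon^{1/m}$ apart. For such $Y$, Lemma 3.1 gives

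$$\Lambda_{\varepsilon'}^{n-j}\lesssim\big(\varepsilon^{1/m}A^{-1/(m-1)}\big)^{1/2}\Lambda_{\varepsilon'}^{\nu-j},\qquad\nu=n-\tfrac12 .$$

Since $\nu>m$ and $\kappa(\nu)=\kappa-1/(2m)$, Lemma 3.3 proves the first part.

Finally, $m\kappa$ equals $n-1$ for even $m$ and $n$ for odd $m$. So $P(\Delta\le a,\ \sigma\le s)\lesssim sa^{m\kappa}$ by direct integration. Take $a=A\varepsilon^{1/m}$ with $A=s^{-1/(2n)}$ and use the first part. This proves the second part, after decreasing $\beta$. ∎

## 4. Lower bounds

A small value of $D$ does not by itself give a matching lower bound for $\|\tau_n^*\|$. We obtain one by forcing $\hat p$ to oscillate inside a short interval. The first theorem applies to a general system.

**Haar condition.** No nonzero combination of $\phi_0,\dots,\phi_{2k}$ has more than $2k$ zeros in $(-1,1)$.

The same bound then holds when zeros without a change of sign are counted twice ([9], Chapter I). The Legendre, cosine and trigonometric systems all satisfy the condition.

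**Theorem 4.1.** *Suppose the system satisfies the Haar condition, and $\phi_1,\dots,\phi_m$ are of class $C^{2k}$ on some subinterval. Then*

$$P(I_n>t)\gtrsim t^{-(n-1)/(2k)},\qquad t\ge1.$$

*In particular $EI_n=\infty$ for $\Phi(m)\le n<2\Phi(m)$.*

**Proof.** Let $\mathcal V=\operatorname{span}(\phi_0,\dots,\phi_{2k})$. These functions are linearly independent on every subinterval, so their Wronskian cannot vanish identically on an interval. Choose a compact interval $J\subset(-1,1)$ on which $\phi_1,\dots,\phi_m$ are $C^{2k}$ and the Wronskian is nonzero.

For $\xi$ in the middle third of $J$ and small $\delta>0$, use the coordinate $u=(x-\xi)/\delta$. For $0\le i\le2k$, let $v_i\in\mathcal V$ have $(x-\xi)^i$ as its Taylor polynomial of degree $2k$ at $\xi$. As $\delta\to0$,

$$\delta^{-i}v_i(\xi+\delta u)\to u^i\quad\text{in }C^2[0,k+1],\text{ uniformly in }\xi.\tag{4.1}$$

We use test polynomials of Chebyshev–Markov type,

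$$U(u)=\prod_{l=1}^k(u-l)^2,\qquad U_i(u)=\Big(\frac1{16}-(u-i)^2\Big)\prod_{l\ne i}(u-l)^2,\quad1\le i\le k.$$

Each is determined by its $2k$ zeros and its value at $0$, through a nonsingular Hermite interpolation problem. By (4.1), for small $\delta$ the same problems have solutions $\tilde U,\tilde U_i\in\mathcal V$, which converge to $U,U_i$ in $C^2[0,k+1]$.

The double zeros of these solutions are not sign changes, so the Haar condition allows no further zeros. Therefore $\tilde U\ge0$ on all of $[-1,1]$, and $\tilde U_i\le0$ outside the window $W_i=\{|u-i|<\frac14\}$.

For $0<\eta\le\frac18$, consider the event that the rescaled observations satisfy

$$u_l\in[l,l+\eta]\quad(l\le k),\qquad u_l\in[k,k+\eta]\quad(l>k).\tag{4.2}$$

On this event the sample mean of $\tilde U_i$ is at least $c-C\eta^2$, and that of $\tilde U$ is at most $C\eta^2$. The constants do not depend on $\eta,\delta,\xi$. We may suppose that $\hat p$ exists. By (2.1), for small $\eta$ it gives mass $\gtrsim1$ to each window, and mass $\lesssim\eta^2$ to each gap $\{i+\frac14\le u\le i+\frac34\}$, $0\le i\le k$.

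Fix $\eta$ small enough. There are then points $y_0<\dots<y_{2k}$, lying alternately in gaps and windows, along which $\log\hat p$ alternately rises and falls by at least $1$. By induction on $i\ge1$, its consecutive divided differences of order $i$ alternate in sign and have modulus at least $((k+1)\delta)^{-i}$. Hence $|(\log\hat p)^{(2k)}|\gtrsim\delta^{-2k}$ somewhere in $J$, and $\|\tau_n^*\|\gtrsim\delta^{-2k}$.

The event (4.2) has probability $\gtrsim\delta^n$, and there are $\gtrsim1/\delta$ values of $\xi$ giving disjoint events. Take $\delta=ct^{-1/(2k)}$ with $c$ small, and apply Lemma 2.1. ∎

**Theorem 4.2.** *For the Legendre system with $m$ odd, $P(I_n>t)\gtrsim t^{-n/m}$ for $t\ge1$.*

**Proof.** Put $u=(1+x)/\delta$, and change (4.2) by requiring $u_{k+1}\in[0,\eta]$. Add the window $W_0=\{0\le u<\frac14\}$. The polynomials $uU$, $uU_i$ and $(\frac14-u)U$ have degree $m$. On $u\ge0$ the first is nonnegative, and the others are nonpositive outside $W_i$ and $W_0$ respectively.

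As before, each of the $k+1$ windows has mass $\gtrsim1$, and each of the $k+1$ gaps has mass $\lesssim\eta$. This gives $m+1$ points of alternation. So $\|\tau_n^*\|\gtrsim\delta^{-m}$ on an event of probability $\gtrsim\delta^n$. ∎

## 5. Risk

**Theorem 5.1.** *For $n\ge\Phi(m)$ and $t\ge2$,*

$$t^{-\kappa}\lesssim P(I_n>t)\lesssim t^{-\kappa}\log^Ct,$$

*and the same bounds hold for $\|\tau_n^*\|$. For $r>0$, each of $EI_n^r$ and $E\|\tau_n^*\|^r$ is finite iff $r<\kappa$.*

**Proof.** By Lemma 2.1, $1+I_n\asymp1+\|\tau_n^*\|\asymp1+T$. Theorems 4.1 and 4.2 give the lower bound. By Lemma 2.2(ii), $T>t$ implies $D\lesssim t^{-1}\log t$, so (3.3) gives the upper bound. ∎

Solving $\kappa>1$ and $\kappa>2$ for $n$ yields the following.

**Corollary 5.1.** *$EI_n<\infty$ iff $n\ge2\Phi(m)$. Also $E\|\tau_n^*\|^2<\infty$ iff $n\ge2m+2$ for even $m$, and iff $n\ge2m+1$ for odd $m$.*

Crain's condition $n>\Phi(m)$ turns out to be the exact one for squared error.

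**Theorem 5.2.** *If $n>\Phi(m)$, then $E\max\hat p<\infty$, and hence $E\int(\hat p-f)^2<\infty$. If $n=\Phi(m)$, both expectations are infinite.*

**Proof.** Let $n\ge k+2$. Then $\kappa>\frac12$, so $h$ is integrable over the event $|x^*|<1$, by Lemma 2.2(i) and Theorem 5.1.

Suppose $|x^*|=1$, and put $\omega=\min_l(1-|X_l|)$. Lemma 2.2 gives $h\lesssim L/\omega$ and $h\lesssim1+T$. It also gives $(1+T)D\lesssim(1+T)^{1/2}$, that is, $1+T\lesssim D^{-2}$. Let $D_l\le D$ be the value of $D$ for the sample with $X_l$ removed. Then

$$h\lesssim(L/\omega)^{7/8}(1+T)^{1/8}\lesssim\omega^{-7/8}(1+T)^{3/16}\lesssim\sum_l(1-|X_l|)^{-7/8}D_l^{-3/8}.$$

The two factors in each term are independent. The first is integrable. So is the second, by (3.3), because $\kappa(n-1)\ge\frac12$. Thus $Eh<\infty$, and $\int\hat p^2\le h$.

Now let $n=k+1$. Confine $X_1,\dots,X_k$ to fixed disjoint compact intervals, and put $s=|X_{k+1}-X_k|$. The polynomial $g=\prod_{i\le k}(x-X_i)^2$ satisfies $g\gtrsim\min_{i\le k}|x-X_i|^2$, and $\int g\hat p\lesssim s^2$ by (2.1). Hence half the mass of $\hat p$ lies in a set of measure $\lesssim s$. By the Schwarz inequality $\int\hat p^2\gtrsim1/s$, which is not integrable. ∎

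## 6. The exact tail

In this section $n>m$. Let $\Omega=\mathbb R$ for even $m$, and $\Omega=[0,\infty)$ for odd $m$. For distinct interior points $u_1,\dots,u_n$ of $\Omega$ and polynomials $g$ of degree at most $m$, put

$$Q(g)=\frac1n\sum_lg(u_l)-\int_\Omega e^g .$$

This form of the likelihood is Silverman's [13]. Let $\Omega_\delta$ be compact intervals increasing to $\Omega$ as $\delta\downarrow0$, and define $Q_\delta$ by integrating over $\Omega_\delta$ instead. Maximizing over the constant term normalizes $e^g$. So, for small $\delta$, the unique maximizer $g_\delta$ of $Q_\delta$ is the fitted log-density on $\Omega_\delta$.

**Lemma 6.1.** *$Q$ has a unique maximizer $g_u$, and $g_\delta\to g_u$.*

**Proof.** For small $\delta$, the function $Q_\delta$ is finite and concave with a unique maximizer, so its upper level sets are compact. Also $Q_\delta\downarrow Q$. For $\delta\le\delta'$,

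$$Q_{\delta'}(g_\delta)\ge Q_\delta(g_\delta)\ge\sup Q>-\infty .$$

Hence the $g_\delta$ are bounded, and each limit point $g$ has $Q_{\delta'}(g)\ge\sup Q$ for all small $\delta'$. Thus $g$ maximizes $Q$. The maximizer is unique because $Q$ is strictly concave where it is finite. ∎

**Definition 6.1.** Let $-a(u)$ be the coefficient of degree $m$ in $g_u$. Let $V_{m,n}$ be the Lebesgue measure of $\{u:a(u)>1\}$, taken in $\{0\}\times\mathbb R^{n-1}$ for even $m$ and in $(0,\infty)^n$ for odd $m$. Put $M(\xi)=\int|x-\xi|^mf(x)\,dx$.

A change of scale shows that $a(\lambda u)=\lambda^{-m}a(u)$ for $\lambda>0$.

**Theorem 6.1.** *If $n>m$, then $0<V_{m,n}<\infty$ and*

$$\lim_{t\to\infty}t^\kappa P(I_n>t)=\begin{cases}V_{m,n}\displaystyle\int_{-1}^1f(\xi)^nM(\xi)^\kappa\,d\xi,&m\text{ even},\\[2mm] V_{m,n}\displaystyle\sum_{\xi=\pm1}f(\xi)^nM(\xi)^\kappa,&m\text{ odd}.\end{cases}\tag{6.1}$$

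**Proof.** Put $\delta=t^{-1/m}$, with $t$ large. If $I_n>t$ and $2^{-i}<\sigma\le2^{1-i}$, then $D\le Ci/t$ by Lemma 2.2(ii) and (iv). So (3.4) gives

$$t^\kappa P(I_n>t,\ \Delta>A\delta)\lesssim\sum_{i\ge1}i^\kappa\min\{2^{-\beta i},\ i^{\beta/m}A^{-\beta}\}.\tag{6.2}$$

The right side is finite, does not depend on $t$, and tends to $0$ as $A\to\infty$.

It remains to treat $\Delta\le A\delta$. For even $m$ write $X_l=\xi+\delta u_l$, with $\xi=X_1$ and $u_1=0$. For odd $m$ write $X_l=\xi(1-\delta u_l)$ with $\xi=\pm1$; the two cases are disjoint for large $t$. In either parity the Jacobian is $t^{-\kappa}$, and $u$ ranges over a bounded set depending only on $A$.

Fix $\xi$ and $u$, and apply Lemma 6.1 to the rescaled copy of $[-1,1]$. It shows that $\delta^m\log\hat p(x)\to-a(u)|x-\xi|^m$ uniformly in $x$. Hence

$$I_n/t\to a(u)M(\xi).$$

By homogeneity, $\{u:a(u)M(\xi)=1\}$ is a null set, and $\{u:a(u)M(\xi)>1\}$ has measure $V_{m,n}M(\xi)^\kappa$.

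By dominated convergence, $t^\kappa P(I_n>t,\ \Delta\le A\delta)$ has a finite limit for each $A$. These limits increase to the right side of (6.1) as $A\to\infty$. Now (6.2) proves (6.1) and shows that the limit is finite. It is positive by Theorem 5.1. ∎

**Remark 6.1.** By (6.2), when $n>m$ a loss exceeding $t$ comes, with conditional probability near one, from a single cluster of width $O(t^{-1/m})$. For odd $m$ the cluster lies at an endpoint. For $n\le m$, Theorem 5.1 determines the tail only up to a power of $\log t$.

## 7. Several variables

Let $f$ be continuous and strictly positive on $[-1,1]^d$, $d\ge2$. Let $\log p_m$ range over the normalized polynomials of total degree at most $m$. Write $N=\binom{m+d}{d}$.

**Theorem 7.1.** *For even $m$ there is $n_0(m,d)$ such that, for $n\ge n_0$, the conclusions of Theorem 5.1 hold with $\kappa=(n-d)/m$.*

**Proof.** *Upper bound.* Lemma 2.1 is unchanged, and $L\lesssim\log(2+T)$ still holds because $h\lesssim(1+T)^d$. Thus $q/T$ has supremum $1$ and is $\lesssim T^{-1}\log(2+T)$ on the sample. With $\delta=\varepsilon^{1/m}$, it suffices to prove for $n>m^2N$ and small $\varepsilon$ that

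$$P\big(\max_l|g(X_l)|\le\varepsilon\text{ for some }g\text{ with }\deg g\le m,\ \|g\|_\infty=1\big)\lesssim\delta^{n-d}.\tag{7.1}$$

Let $S(g)$ be the part of the cube where $|g|\le2\varepsilon$. For each $g$ there are a unit vector $v$ and $j\le m$ with $|\partial_v^jg|\ge c$ on the cube. For a single $g$ one takes $j=\deg g$, and compactness of the unit sphere makes $c$ uniform.

Suppose $j<m$. If $j=0$, then $S(g)$ is empty. Otherwise, divided differences show that each line parallel to $v$ meets $S(g)$ in length $\lesssim\varepsilon^{1/j}$. Hence $|S(g)|\lesssim\varepsilon^{1/(m-1)}$. This class of $g$ contains an $\varepsilon$-net of size $\lesssim\varepsilon^{-N}$, so it contributes $\lesssim\varepsilon^{-N+n/(m-1)}\le\delta^n$ to (7.1).

Suppose $j=m$. In orthogonal coordinates $(y,z)$, with $y$ along $v$, write

$$g=\alpha\Big[(y-\ell(z))^m+\sum_{i=2}^mb_i(z)(y-\ell(z))^{m-i}\Big].$$

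Here $|\alpha|\asymp1$, $\ell$ is affine with bounded coefficients, and $\deg b_i\le i$. By Lemma 3.1, each section of $S(g)$ at fixed $z$ has length $\lesssim\delta$. Group these $g$ by the power of two $A\gtrsim1$ for which $\delta/(2A)<|S(g)|\le\delta/A$.

For a set of $z$ of measure $\gtrsim1/A$, the section has length $\gtrsim\delta/A$. For such $z$, Lemma 3.1 puts all $m$ roots in $y$ within $CA^{m-1}\delta$ of their mean $\ell(z)$. Hence $|b_i(z)|\lesssim(A^{m-1}\delta)^i$ on this set.

The supremum of a polynomial of degree $i$ on a fixed ball is at most $(C/\lambda)^i$ times its supremum on a subset of measure $\lambda$ (Brudnyi and Ganzburg [4]). So $|b_i|\lesssim(A^m\delta)^i$ for all $|z|\le\sqrt d$. It follows that $S(g)$ lies within $CA^m\delta$ of the hyperplane $y=\ell(z)$. Moreover $|g|\lesssim A^{m^2}\varepsilon$ at points of the cube within any fixed multiple of that distance.

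These hyperplanes form a bounded $d$-parameter family. Thus, for each $A$, there are $\lesssim\delta^{-d}$ slabs of the cube such that each $g$ in the group has $S(g)$ inside one of them and is $\lesssim A^{m^2}\varepsilon$ on it. The $g$ assigned to one slab contain an $\varepsilon$-net, for the supremum on that slab, of size $\lesssim A^{m^2N}$.

If $|g|\le\varepsilon$ on the sample, then the sample lies in $S(g')$ for a member $g'$ of the net. The total contribution to (7.1) is therefore

$$\lesssim\sum_A\delta^{-d}A^{m^2N}(\delta/A)^n\lesssim\delta^{n-d}.$$

*Lower bound.* Let $\Omega=\mathbb R\times[-1,1]^{d-1}$, with coordinates $(u,z)$. Call a sample in $\Omega$ *good* if its fitted log-density on $\Omega$ has $u^m$-coefficient less than $-\frac12$. Such parameters are interior to the natural parameter space, so good samples form an open set. For large $n$ this set is nonempty, by the law of large numbers for the density proportional to $\exp(-u^m)$.

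Goodness is preserved by shears $u\mapsto u-\ell(z)$ with $\ell$ affine. So there is a nonempty relatively open set of good samples with $u_1=\dots=u_d=0$ and $z_1,\dots,z_d$ affinely independent.

Write a sample in the cube as $X_l=(\ell(z_l)+\delta u_l,\ z_l)$, where the graph of $\ell$ passes through $X_1,\dots,X_d$. This change of variables has Jacobian $\delta^{n-d}$. Restrict it to good $(u,z)$ and to $|\ell|<\frac12$ on $[-1,1]^{d-1}$. This is a fixed set of positive measure.

In the coordinates $(u,z)$, the cube increases to $\Omega$ as $\delta\downarrow0$. At almost every point of the fixed set, the proof of Lemma 6.1 shows that the coefficient of $x_1^m$ in $\log\hat p$ is eventually less than $-\frac12\delta^{-m}$. Fatou's lemma gives $P(\|\tau_n^*\|\ge c\delta^{-m})\gtrsim\delta^{n-d}$ for small $\delta$. ∎

**Remark 7.1.** Theorem 7.1 concerns large $n$ only. It does not locate the threshold for finite risk when $d\ge2$.

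## REFERENCES

[1] Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley, Chichester.

[2] Barron, A. R. and Sheu, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.* **19** 1347–1369.

[3] Bogdan, K. and Bogdan, M. (2000). On existence of maximum likelihood estimators in exponential families. *Statistics* **34** 137–149.

[4] Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.* **7** 345–356.

[5] Butucea, C., Delmas, J.-F., Dutfoy, A. and Fischer, R. (2016). Fast adaptive estimation of log-additive exponential models in Kullback–Leibler divergence. arXiv:1604.06304.

[6] Crain, B. R. (1974). Estimation of distributions using orthogonal expansions. *Ann. Statist.* **2** 454–463.

[7] Crain, B. R. (1976). Exponential models, maximum likelihood estimation, and the Haar condition. *J. Amer. Statist. Assoc.* **71** 737–740.

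[8] Karlin, S. and Shapley, L. S. (1953). Geometry of moment spaces. *Mem. Amer. Math. Soc.* **12**.

[9] Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, New York.

[10] Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* **50** 2157–2178.

[11] Seifert, B. and Gasser, T. (1996). Finite-sample variance of local polynomials: analysis and solutions. *J. Amer. Statist. Assoc.* **91** 267–275.

[12] Sheena, Y. (2021). MLE convergence speed to information projection of exponential family: criterion for model dimension and sample size. arXiv:2105.08947.

[13] Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.* **10** 795–810.
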